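\documentclass{amsproc}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\bv}{{\bar v}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Prob}{\operatorname{Prob}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Degree of the Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

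\begin{document}

\begin{abstract}
The restricted Boltzmann machine arises from the binary graphical model on a complete bipartite graph by summing out one side. This projection is known to preserve dimension whenever the ambient space allows it. We prove that it also preserves degree, up to the symmetries of the hidden nodes and a factor that is subexponential in the number of parameters. In particular, when the model on $n$ visible nodes is a hypersurface, its degree is $\bigl((1+o(1))\,2^{n-2}/\sqrt{en}\,\bigr)^{2^n}$. When it has exactly $2^n-1$ parameters, the same expression counts the inequivalent complex parameter vectors of a general distribution. The proofs combine valuations with lazy random walks, and torsion points with packings of lattice simplices in the cube.
\end{abstract}

\maketitle

\section{Introduction}

The two basic invariants of an algebraic statistical model are its dimension and its degree. The first tells us whether the parameters can be recovered up to finitely many choices. The second measures how hard it is to find equations for the model. For fully observed discrete graphical models, both can be read off from a polytope. Much less is known in the presence of hidden variables. This article is about the degree of the \emph{restricted Boltzmann machine} (RBM), the binary model on the complete bipartite graph $K_{k,n}$ with $k$ hidden and $n$ visible nodes.

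The model has $D=nk+n+k$ parameters. They form a vector $\beta\in(\C^*)^n$ and, for each hidden node, a point $\theta_i=(\gamma_i,\omega_i)$ in the torus $T=\C^*\times(\C^*)^n$. For a state $v\in\{0,1\}^n$ we put $\bv=(1,v)$, so that $\theta_i^{\bv}=\gamma_i\omega_i^v$. The unnormalized probability of $v$ is
\begin{equation}\label{eq:p}
p(v)\,=\,\beta^v\prod_{i=1}^k\bigl(1+\theta_i^{\bv}\bigr)\,=\sum_{h\in\{0,1\}^k}\psi(v,h),
\qquad\text{where}\quad \psi(v,h)=\beta^v\prod_{i=1}^k\theta_i^{h_i\bv}.
\end{equation}
The \emph{RBM variety} $V^k_n\subset\PP^{2^n-1}$ is the closure of the image of $p$.

Cueto, Morton and Sturmfels \cite{CMS} introduced this variety and showed that it is the $k$th Hadamard power of the first secant variety of $(\PP^1)^n$. They conjectured that its dimension is $\min\{D,2^n-1\}$. Using tropical geometry and binary codes, they proved this in many cases, including all $k$ when $n+1$ is a power of $2$. Mont\'ufar and Morton \cite{MM} proved the conjecture in general, and Hadamard products of other secant varieties are studied in \cite{AMO}.

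The degree has been more elusive. For $k=1$ it follows from the double point formula; see Cox and Sidman \cite{CS}. For $k\geq2$, the only proper subvariety $V^k_n$ whose degree we have found in the literature is the hypersurface $V^2_4\subset\PP^{15}$. A large tropical computation by Cueto, Tobis and Yu \cite{CTY} showed that it has degree $110$. Bocci, Carlini and Kileel \cite{BCK} found the degree of Hadamard products of generic linear spaces, but the factors of $V^k_n$ are neither linear nor generic.

The conjecture in \cite{CMS} says that hiding $k$ nodes does not lower the dimension of the fully observed model. We ask whether it lowers the degree. The fully observed model is the toric variety of the \emph{marginal polytope}
\[
P^k_n\,=\,\operatorname{conv}\bigl\{(v,h_1\bv,\ldots,h_k\bv)\,:\,v\in\{0,1\}^n,\ h\in\{0,1\}^k\bigr\}\,\subset\,\R^D .
\]
Its degree is the normalized volume $\Vol(P^k_n)=D!\,\vol(P^k_n)$. We compare this with the \emph{root count} $d^k_n$, the number of solutions with $p\neq0$ in $(\C^*)^D$ of $D$ general linear equations in the coordinates $p(v)$. If $D\leq2^n-1$, then $d^k_n$ is $\deg V^k_n$ times the size of a general fiber of \eqref{eq:p}. The difference $\Vol(P^k_n)-d^k_n$ is the contribution of the base locus of the projection. This locus is complicated, as it records all ways of covering the cube by zero sets of $k$ factors $1+\theta_i^\bv$. Our main result is the lower bound in the following theorem.

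\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all sufficiently large $n$ and all $k\geq1$ with $D\leq2^n-1$,
\begin{equation}\label{eq:main}
\Bigl(1-\frac{C(\log n)^{3/2}}{\sqrt n}\Bigr)^{D}\,\Vol(P^k_n)\ \leq\ d^k_n\ \leq\ \Vol(P^k_n).
\end{equation}
If $D<2^n-1$, then $\deg V^k_n=d^k_n/(2^kk!)$.
\end{theorem}

The factor $2^kk!$ comes from permuting the hidden nodes and from swapping the two states of each. We call parameter vectors \emph{equivalent} if they differ by these symmetries. Estimating the volume makes the theorem explicit.

\begin{corollary}\label{cor:main}
Let $n\to\infty$ and write $m=\min\{n,k\}$.
\begin{itemize}
\item[(a)] For $D<2^n-1$, the number $(\deg V^k_n)^{1/D}$ lies between two positive constant multiples of $D/\sqrt m$. If $m\to\infty$ and $\max\{n,k\}/m\to\infty$, then it is asymptotic to $D/(2k^{1/n}\sqrt{em})$.
\item[(b)] If $n+1$ is a prime and $k+1=(2^n-1)/(n+1)$, then $V^k_n$ is a hypersurface of degree
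\begin{equation}\label{eq:huge}
\Bigl((1+o(1))\,\frac{2^{n-2}}{\sqrt{en}}\Bigr)^{2^n}.
\end{equation}
\item[(c)] If $n+1$ is a power of $2$ and $k+1=2^n/(n+1)$, then the number of inequivalent complex parameter vectors of a general distribution is also given by \eqref{eq:huge}.
\end{itemize}
\end{corollary}

Parts (b) and (c) show how far two results discussed in \cite{CMS} can be pushed. The family in (b) begins with $V^2_4$, $V^8_6$ and $V^{92}_{10}$, so the number $110$ is the first term of a doubly exponential sequence. Part (c) is the case of the perfect Hamming codes, where \cite[Theorem 1.2]{CMS} identifies the parameters up to finitely many choices. Over $\C$, the number of choices is nearly as large as Kushnirenko's bound permits. We make no claim about how many of them are real.

Section~2 sets up root counts and estimates the volume of $P^k_n$. We then prove the lower bound by two different methods. In Section~3 we treat $\log k=o(n)$, by measuring the cancellation that the tropical morphism of \cite{CMS} ignores. In Section~4 we treat large $k$, by constructing a linear section with many solutions at roots of unity. Section~5 passes from the root count to the degree. Throughout, logarithms are natural, $|\cdot|$ is the Euclidean norm, and implied constants are absolute.

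\section{Root Counts, Valuations and the Marginal Polytope}

Let $\KK$ be the field of rational functions on $(\C^*)^D$, and let $L\subset\KK$ be a non-zero subspace of finite dimension over $\C$. Following Kaveh and Khovanskii \cite{KK}, we write $[L]$ for the number of common zeros of $D$ general elements of $L$, not counting base points and poles. On a suitable smooth projective model of $\KK$, the space $L$ is a base point free linear system with divisor $F_L=-\sum_E\operatorname{ord}_E(L)\,E$. Here $E$ runs over the prime divisors, and $\nu(L)$ denotes the minimum of a valuation $\nu$ on $L$. By Bertini's theorem, $[L]$ is the self-intersection number $F_L^D$. Hence
\[
[L^s]=s^D[L]\quad\text{and}\quad[gL]=[L]\qquad\text{for }s\geq1\text{ and }g\in\KK^*,
\]
where $L^s$ is spanned by the products of $s$ elements of $L$. By a \emph{valuation} we mean a discrete valuation of $\KK$ that is trivial on $\C$. The following fact is standard.

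\begin{lemma}\label{lem:compare}
If $\nu(L')\geq\nu(L)$ for all valuations $\nu$, then $[L']\leq[L]$.
\end{lemma}

\begin{proof}
On a common model, $F=F_L$ and $F'=F_{L'}$ are nef, and $F-F'$ is effective. Therefore $F^D-F'^D=\sum_{i=0}^{D-1}(F-F')\cdot F^i\cdot F'^{D-1-i}\geq0$.
\end{proof}

From now on, $L$ is the span of the polynomials $p(v)$, and $H$ is the span of the monomials $\psi(v,h)$. Then $[L]=d^k_n$, and Kushnirenko's theorem \cite{Ku} says that $[H]=\Vol(P^k_n)$. Since $L\subset H$, Lemma \ref{lem:compare} gives the upper bound in \eqref{eq:main}.

The volume of $P^k_n$ is governed by the average size of a simplex in a cube. For independent uniform vertices $b_0,\ldots,b_m$ of $\{0,1\}^m$, set
\[
\Delta_m\,=\,\E\,|\det(\bar b_0,\ldots,\bar b_m)|.
\]
Multiplying the rows $(1,2b_i-\mathbf 1)$ by random signs gives a uniform $\pm1$-matrix of order $m+1$, whose determinant has second moment $(m+1)!$. Thus $\Delta_m\leq2^{-m}\sqrt{(m+1)!}$. A theorem of Tao and Vu \cite{TV} on such matrices provides a constant $C_0$ with
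\begin{equation}\label{eq:TV}
|\det(\bar b_0,\ldots,\bar b_m)|\ \geq\ 2^{-m}\sqrt{(m+1)!}\;e^{-C_0\sqrt{m\log m}}
\end{equation}
with probability $1-o(1)$. By Stirling's formula,
\begin{equation}\label{eq:Delta}
\bigl(\Delta_m/(m+1)!\bigr)^{1/(m+1)}\,=\,(1+o(1))\,\tfrac12\sqrt{e/m}\qquad\text{as }m\to\infty.
\end{equation}

The next estimate uses the familiar device of approximating zonotopes by random sampling (cf.~\cite{BLM}). We also need Khintchine's inequality in the form $\E|y\cdot x|\geq|y|/\sqrt3$, where $x$ is a uniform vector of signs.

\begin{proposition}\label{prop:volume}
Let $m=\min\{n,k\}$ and $m'=\max\{n,k\}$. Then
\[
\Vol(P^k_n)\,=\,D!\,\Bigl(\frac{\Delta_m}{(m+1)!}\Bigr)^{m'}\exp\Bigl(O\bigl(D\,(m/m')^{1/3}\bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
The polytope is symmetric in $n$ and $k$, so we may assume $n\leq k$. For a non-negative vector $\lambda$ indexed by $\{0,1\}^n$, consider the zonotope $Z_\lambda=\sum_v\lambda_v[0,\bv]$ in $\R^{n+1}$. Then $P^k_n$ is the union of the sets $\{\sum_v\lambda_vv\}\times(Z_\lambda)^k$ over all probability vectors $\lambda$. Let $u$ be the uniform distribution. The volume formula for zonotopes gives $\vol(Z_u)=\Delta_n/(n+1)!$.

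The polytope contains $[0,1]^n\times\{0\}$ and $\{\frac12\mathbf 1\}\times(Z_u)^k$. These two sets have a point in common, so their convex hull has volume $\vol(Z_u)^k/\binom Dn$. Since $\log\binom Dn\leq n\log(3ek)$, this proves the lower bound.

The $2^n$ coordinate flips of the cube act on the vectors $\bv$ by unimodular maps, and they average any probability vector $\lambda$ to $u$. The Brunn--Minkowski inequality therefore gives $\vol(Z_\lambda)\leq\vol(Z_u)$.

In the coordinates $x=(1,2v-\mathbf 1)$, the centered copy of $Z_\lambda$ has support function $\frac12\E_\lambda|y\cdot x|$. Let $\lambda'$ be the empirical distribution of $t$ samples $x_1,\ldots,x_t$ from $\lambda$. Symmetrization and the contraction principle \cite{LT} give, with independent random signs,
\[
\E\sup_{|y|\leq1}\bigl(\E_\lambda|y\cdot x|-\E_{\lambda'}|y\cdot x|\bigr)\ \leq\ \frac2t\,\E\,\Bigl|\sum_{j=1}^t\pm x_j\Bigr|\ \leq\ 2\sqrt{\frac{n+1}t}.
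\]
Put $\eta=(n/k)^{1/3}$ and $t=\lceil12(n+1)/\eta^2\rceil$. By Khintchine's inequality, for some $\lambda'$ the zonotope $Z_\lambda$ lies in the translate of $Z_{\lambda'+\eta u}$ that has the same center. That center depends only on $\sum_v\lambda_vv$, and there are at most $2^{nt}$ possible $\lambda'$. Integrating over the first $n$ coordinates, we find
\[
\vol(P^k_n)\ \leq\ 2^{nt}(1+\eta)^{(n+1)k}\vol(Z_u)^k .
\]
Since $nt=O(D\eta)$, this proves the upper bound.
\end{proof}

\section{The Tropical Morphism and the Base Locus}

In this section we prove a bound that is effective as long as $\log k$ is small compared to $n$.

\begin{theorem}\label{thm:few}
If $\varepsilon_0=22\sqrt{\log(2k)/n}$ is less than $1$, then
\[
d^k_n\ \geq\ (1-\varepsilon_0)^D\,\Vol(P^k_n).
\]
\end{theorem}

The plan is to find a Laurent polynomial that vanishes to high order on the base locus but has a small Newton polytope. At a base point in the torus, some factor $1+\theta_i^{\bv}$ vanishes on at least a fraction $1/k$ of the cube. We shall see that many binomials $\omega_i^a-1$ with \emph{sparse} exponent $a$ must then vanish too. This rests on the comparison with a lazy random walk, which goes back to Hal\'asz \cite{Hal} and to Kahn, Koml\'os and Szemer\'edi \cite{KKS}.

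Fix $0<\eta\leq\frac12$ and put $\mu=\eta(1-\eta)$. Let $a\in\{-1,0,1\}^n$ be a random vector whose coordinates are independent and equal to $1$ and $-1$ with probability $\mu/2$ each. A \emph{noisy copy} of a vertex $v^*$ is obtained by flipping its coordinates independently with probability $\eta$.

\begin{lemma}\label{lem:lazy}
Let $v$ be a noisy copy of $v^*$. For every subgroup $\Lambda\subset\Z^n$ and every $w\in\Z^n$, we have $\Prob(v\in w+\Lambda)\leq\Prob(a\in\Lambda)$.
\end{lemma}

\begin{proof}
For real $\xi$ we have
\[
|1-\eta+\eta e^{\mathrm i\xi}|\,=\,\sqrt{1-2\mu(1-\cos\xi)}\ \leq\ 1-\mu(1-\cos\xi).
\]
Hence $|\E\chi(v-w)|\leq\E\chi(a)$ for every unitary character $\chi$ of $\Z^n$. Now average over the compact group of characters that are trivial on $\Lambda$.
\end{proof}

A valuation $\nu$ determines real parameters $b=\nu(\beta)$, $c=\nu(\gamma)$ and a matrix $W$ with rows $W_i=\nu(\omega_i)$. We set
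\[
\phi(v,h)=\nu(\psi(v,h))=h^\top Wv+b^\top v+c^\top h\qquad\text{and}\qquad q(v)=\min_h\phi(v,h).
\]
Thus $q$ is the value of the tropical morphism of \cite{CMS}, written in the min convention, and $\nu(H)=\min\phi$. For every $z\in\KK^*$ we have
\begin{equation}\label{eq:split}
\nu(1+z)\,=\,\min\{0,\nu(z)\}+\max\{0,\nu(1+z)\}.
\end{equation}
The tropical morphism keeps only the first term. Keeping both gives
\begin{equation}\label{eq:cancel}
\nu(p(v))\,=\,q(v)+\sum_{i=1}^kf_i(v),\qquad\text{where}\quad f_i(v)=\max\{0,\nu(1+\theta_i^\bv)\}.
\end{equation}
Let $\bar\phi$ be the average of $\phi$ over all $(v,h)$, and let $\sigma=\bar\phi-\nu(H)\geq0$. Finally, put $g_i(a)=\max\{0,\nu(\omega_i^a-1)\}$ for $a\neq0$, and $g_i(0)=0$.

\begin{lemma}\label{lem:key}
Every valuation satisfies $\sum_i|W_i|\leq7\sigma$. If $\eta\geq2\log(2k)/n$, then also
\[
\nu(L)-\nu(H)\ \leq\ 8\eta\sigma+2\sum_{i=1}^k\E\,g_i(a).
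\]
\end{lemma}

\begin{proof}
In the sign vectors $x=2v-\mathbf1$ and $y=2h-\mathbf1$, the function $\phi-\bar\phi$ is $\frac14y^\top Wx$ plus a linear form. Averaging its values at $(x,y)$ and $(-x,-y)$ removes the linear form. Hence
\[
4\sigma\ \geq\ \max_{x,y}\,y^\top Wx\ =\ \max_x\sum_i|W_i\cdot x|\ \geq\ \frac1{\sqrt3}\sum_i|W_i| ,
\]
and the first claim follows.

Let $(v^*,h^*)$ minimize $\phi$, and let $v$ be a noisy copy of $v^*$. Then $\E v=(1-2\eta)v^*+2\eta o$, where $o$ is the center of the cube. We have $\phi(o,h^*)=2\bar\phi-\phi(o,\mathbf1-h^*)\leq\nu(H)+2\sigma$, so
\begin{equation}\label{eq:Eq}
\E\,q(v)\ \leq\ \phi(\E v,h^*)\ \leq\ \nu(H)+4\eta\sigma .
\end{equation}
For $t\geq0$, the set $\{z:\nu(z-1)>t\}$ is a subgroup of $\KK^*$. Therefore $\Lambda=\{w\in\Z^n:\nu(\omega_i^w-1)>t\}$ is a subgroup of $\Z^n$, and the vertices with $f_i>t$ lie in a single coset of $\Lambda$. Since $\Prob(a=0)\leq e^{-\eta n/2}\leq1/(2k)$, Lemma \ref{lem:lazy} gives
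\begin{equation}\label{eq:tail}
\Prob\bigl(f_i(v)>t\bigr)\ \leq\ \frac1{2k}+\Prob\bigl(g_i(a)>t\bigr).
\end{equation}

Write $\kappa=\nu(L)-\nu(H)\geq0$. By \eqref{eq:cancel}, every vertex satisfies $\kappa\leq(q(v)-\nu(H))+\sum_if_i(v)$. All terms on the right are non-negative, so this remains true when each $f_i(v)$ is replaced by $\min\{f_i(v),\kappa\}$. We take expectations, use \eqref{eq:Eq}, and integrate \eqref{eq:tail} over $0\leq t\leq\kappa$. The result is $\kappa\leq4\eta\sigma+\kappa/2+\sum_i\E\,g_i(a)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Since $15\sqrt2<22$, there are rational numbers $\eta\geq2\log(2k)/n$ and $\varepsilon$ with $15\sqrt\eta\leq\varepsilon\leq\varepsilon_0$. In particular $\eta<\frac12$. Choose a positive integer $s$ for which all exponents in the following product are integers:
\[
g\ =\ \prod_{v,h}\psi(v,h)^{\varepsilon s/2^{n+k}}\ \cdot\ \prod_{i=1}^k\ \prod_{w\neq0}\,(\omega_i^w-1)^{2s\Prob(a=w)} .
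\]
Let $\nu$ be any valuation. Since $a$ is symmetric, we have
\[
2\,\E\min\{0,W_i\cdot a\}\,=\,-\E|W_i\cdot a|\ \geq\ -\sqrt\eta\,|W_i|.
\]
Together with \eqref{eq:split} and Lemma \ref{lem:key}, this yields
\begin{align*}
\nu(g)/s\ &\geq\ \varepsilon\bar\phi+2\sum_i\E\,g_i(a)-\sqrt\eta\sum_i|W_i|\\
&\geq\ \varepsilon\bar\phi+\nu(L)-\nu(H)-(8\eta+7\sqrt\eta)\,\sigma\ \geq\ \nu(L)-(1-\varepsilon)\,\nu(H).
\end{align*}
The last step uses $8\eta+7\sqrt\eta\leq\varepsilon$. Thus $\nu(gH^{(1-\varepsilon)s})\geq\nu(L^s)$ for all $\nu$. By Lemma \ref{lem:compare}, we conclude that $(1-\varepsilon)^Ds^D[H]\leq s^D[L]$.
\end{proof}

\section{Torsion Points and Simplices in the $n$-Cube}

When $k$ approaches $2^n/(n+1)$, the cube can be covered by very small zero sets, and sparse binomials no longer detect them. In this section we use small zero sets to build solutions.

\begin{theorem}\label{thm:many}
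Let $n$ be sufficiently large, $k\geq e^{(\log n)^3}$ and $D\leq2^n-1$. Then
\[
d^k_n\ \geq\ \exp\bigl(-O(D\sqrt{(\log n)/n}\,)\bigr)\,\Vol(P^k_n).
\]
\end{theorem}

The dimension bound in \cite{CMS} comes from packing the cube with Hamming balls of radius one. These are lattice simplices of the smallest possible volume. We shall pack it with simplices of nearly the largest possible volume.

For a sequence $B=(b_0,\ldots,b_n)$ of vertices of the $n$-cube, let $\Lambda_B\subset\Z^{n+1}$ be the lattice generated by $\bar b_0,\ldots,\bar b_n$. We call $B$ a \emph{good simplex} if
\begin{itemize}
\item[(G1)] its determinant satisfies \eqref{eq:TV} with $m=n$,
\item[(G2)] the finite group $\Z^{n+1}/\Lambda_B$ is cyclic, and
\item[(G3)] the only vertices $v$ of the cube with $\bv\in\Lambda_B$ are $b_0,\ldots,b_n$.
\end{itemize}
This property is invariant under reordering $B$ and under coordinate flips. A faithful character of the group in (G2) is a torsion point $\chi\in T$ such that $\chi^\bv=1$ precisely for $v\in B$. Negating its first coordinate, we obtain a point $\tau\in T$ with
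\begin{equation}\label{eq:tau}
\{v\in\{0,1\}^n:1+\tau^\bv=0\}\,=\,B .
\end{equation}
A cyclic group of order $r$ has at least $r/(1+\log_2r)$ faithful characters. Hence each good simplex has at least $\Delta_n\,e^{-O(\sqrt{n\log n})}$ points $\tau$ satisfying \eqref{eq:tau}.

\begin{example}
Let $n=3$ and $k=1$, so $D=7$. The tetrahedron $B$ of even vertices satisfies (G2) and (G3), with group $\Z/2$ and $\tau=(-1,-1,-1,-1)$. Consider the seven linear equations which say that $p$ vanishes on $B$ and is constant on the odd vertices. They are solved by $\theta_1=\tau$ and $\beta=\pm(1,1,1)$. These two solutions account for the root count $d^1_3=2$, which reflects the unique decomposition of a general $2{\times}2{\times}2$-tensor into two summands of rank one. \qed
\end{example}

We first show that good simplices are abundant. Condition (G3) is a lattice analog of Odlyzko's theorem \cite{Od} on the span of random sign vectors.

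\begin{lemma}\label{lem:good}
For large $n$, a sequence of $n+1$ independent uniform vertices is a good simplex with probability at least $0.84$.
\end{lemma}

\begin{proof}
We know that (G1) holds with probability $1-o(1)$. After a flip we may assume $b_0=0$, and then $\Z^{n+1}/\Lambda_B$ is the cokernel of a uniform $0/1$-matrix of order $n$. Nguyen and Wood \cite[Theorem 1.2]{NW} proved that this cokernel is cyclic with probability tending to
\[
\prod_{\ell\text{ prime}}\Bigl(1+\frac1{\ell(\ell-1)}\Bigr)\prod_{j\geq2}\zeta(j)^{-1}\ =\ 0.846\ldots
\]
It remains to show that (G3) fails with probability $o(1)$.

Suppose that $\bv=\sum_ic_i\bar b_i$ for a vertex $v\notin B$ and $c\in\Z^{n+1}$. Then $\sum_ic_i=1$ and $c$ is not a unit vector, so $c$ has both a positive and a negative entry. By Rudelson and Vershynin \cite{RV}, the least singular value of a uniform $\pm1$-matrix of order $n+1$ is at most $t/\sqrt{n+1}$ with probability $O(t)+e^{-\Omega(n)}$. We apply this, with $t=1/\log n$, to the matrix with rows $\pm(1,2b_i-\mathbf1)$. Outside an event of probability $o(1)$, every $c$ as above satisfies $|c|\leq R:=(n+1)\log n$.

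For fixed $c$, the probability that $\sum_ic_ib_i$ is a vertex equals $\rho(c)^n$, where $\rho(c)=\Prob(c\cdot\xi\in\{0,1\})$ for a uniform $\xi\in\{0,1\}^{n+1}$. We show that $\sum_c\rho(c)^n=o(1)$, where the sum is over integer vectors with $|c|\leq R$ and with entries of both signs.

Two classical bounds are needed. For non-zero reals $c_1,\ldots,c_r$, the probability that a random signed sum takes a given value is $O(r^{-1/2})$ by Erd\H os \cite{Erd}, and it is
\[
O\bigl(r^{-5/2}\cdot\#\{(i,j):|c_i|=|c_j|\}\bigr)
\]
by Hal\'asz \cite{Hal}. By conditioning, we may apply these to any set of non-zero entries of $c$. Note also that for $n/3\leq r\leq n+1$ there are at most $O(R/\sqrt r)^r=n^{(1/2+o(1))r}$ vectors in $\Z^r$ of norm at most $R$.

Let $s$ be the number of non-zero entries of $c$. Call an entry \emph{popular} if its absolute value occurs at least $n^{0.9}$ times. There are four cases.
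\begin{itemize}
\item Let $s\leq\sqrt n$. There are $e^{o(n)}$ such vectors. Two entries of opposite signs differ by at least $2$, so conditioning on the other coordinates of $\xi$ gives $\rho(c)\leq3/4$.
\item Let $\sqrt n<s\leq n/10$. There are at most $n^{(0.1+o(1))n}$ such vectors, and $\rho(c)=O(n^{-0.25})$.
\item Let $s>n/10$, with at least half of the entries popular. There are at most $2n^{0.1}$ popular absolute values, and they can be chosen in $e^{o(n)}$ ways. Next we choose the positions and values of $\lceil(n+1)/2\rceil$ popular entries, and then the other entries. This gives at most $n^{(0.05+0.25+o(1))n}$ vectors, while $\rho(c)=O(n^{-0.5})$.
\item In the remaining case, at least $n/3$ entries are non-zero and not popular. Hal\'asz's bound gives $\rho(c)=O(n^{-0.6})$, and there are at most $n^{(0.5+o(1))n}$ vectors.
\end{itemize}
In each case the contribution to $\sum_c\rho(c)^n$ tends to zero.
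\end{proof}

Next we need many packings of good simplices, including packings that use every vertex of the cube. A constant fraction of all simplices is bad, so we recycle rejected vertices over several rounds, in the spirit of R\"odl's nibble \cite{Ro}. The symmetry of the cube keeps the recycled vertices uniformly distributed.

\begin{lemma}\label{lem:pack}
Let $n$ be large and $e^{(\log n)^3}\leq r\leq2^n/(n+1)$. Among all sequences of $r(n+1)$ distinct vertices, a fraction of at least $1000^{-r}$ are concatenations of $r$ good simplices.
\end{lemma}

\begin{proof}
By a \emph{tuple} we mean a sequence $X$ of $n$ vertices. A vertex $u$ \emph{completes} $X$ if $(X,u)$ is good, and $X$ is \emph{rich} if at least $60\%$ of all vertices complete it. By Lemma \ref{lem:good}, at least $60\%$ of all tuples are rich.

\smallskip
\emph{Step 1: Sieves.} A \emph{filter} reads $2n^2$ vertices as $2n$ tuples. It \emph{selects} the first $n$ rich tuples, or the first $n$ tuples if fewer than $n$ are rich. It \emph{passes on} the other $n^2$ vertices in their given order. A \emph{sieve} of depth $0$ reads one vertex and passes it on. A sieve of depth $t$ consists of $2n^2$ sieves of depth $t-1$, which read consecutive parts of the input, followed by $n^{2(t-1)}$ filters. The $j$th filter reads the $j$th vertex passed on by each of the smaller sieves. In total, the sieve reads $w=(2n^2)^t$ vertices, passes on $2^{-t}w$ of them, and arranges the others into selected tuples.

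Suppose that the input is independent and uniform. A sieve commutes with coordinate flips, and these act transitively on the vertices. Hence each vertex that is passed on is uniform. A filter reads vertices from independent sieves, so its input is again independent and uniform. By Hoeffding's inequality, each selected tuple is rich with probability at least $1-e^{-n/25}$. The distribution of that tuple is invariant under flips. The probability that a given vertex $u$ completes it is therefore independent of $u$, and averaging over $u$ shows that it is at least $0.6-o(1)$.

We fix $t=\lceil3\log_2n\rceil$, so that $w=e^{O((\log n)^2)}$. If the input is instead a uniform sequence of $w$ distinct vertices, then the above probabilities change by at most $w^2/2^n$.

\smallskip
\emph{Step 2: Choosing $r$ rich tuples.} Take a uniform sequence of $r(n+1)$ distinct vertices. Feed an initial segment of it into $\lceil rn(1+3n^{-3})/w\rceil$ sieves. The number of selected tuples is between $r(1+n^{-3})$ and $r(1+4n^{-3})$, and $(1-o(1))r$ entries remain unread. With probability $1-o(1)$, the following statements hold:
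\begin{itemize}
\item[(i)] At least $r$ of the selected tuples are rich.
\item[(ii)] Every rich tuple is completed by at least $0.56\,r$ unread entries.
\item[(iii)] Every vertex completes at least $0.56\,r$ selected tuples.
\end{itemize}
Here (i) follows from Markov's inequality. For (ii), use Hoeffding's inequality for sampling without replacement, and a union bound over the at most $2^{n^2}$ rich tuples. In (iii), the count for a fixed vertex has mean at least $0.59\,r$. Interchanging two vertices of the cube affects at most two sieves, so it changes the count by at most $2w$. We expose the entries one at a time and apply Azuma's inequality. The failure probability is $\exp(-\Omega(r/(nw^2)))=o(2^{-n})$, which allows a union bound over the vertices.

\smallskip
\emph{Step 3: Completing the tuples.} Assume (i)--(iii). Keep the first $r$ rich selected tuples $X_1,\ldots,X_r$. Exactly $r$ entries are left over, and they include the unread ones. Each $X_i$ is completed by at least $0.55\,r$ leftover entries, and each leftover entry completes at least $0.55\,r$ of the $X_i$.

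Let $N_j$ count the orderings $u_1,\ldots,u_r$ of the leftover entries in which $u_i$ completes $X_i$ for all $i\leq j$. Consider an ordering counted by $N_{j-1}$ but not by $N_j$. For at least $r/10$ indices $i$, the vertex $u_i$ completes $X_j$ and $u_j$ completes $X_i$. Swapping $u_i$ and $u_j$ gives an ordering counted by $N_j$, and each such ordering arises at most $r$ times. Thus $N_{j-1}-N_j\leq10N_j$, and so $N_r\geq r!/11^r$.

\smallskip
\emph{Step 4: Counting.} We have shown that at least half of all input sequences produce at least $r!/11^r$ concatenations $(X_1,u_1,\ldots,X_r,u_r)$ of good simplices. The input can be recovered from the output together with three pieces of data: the positions selected by each filter, the set of selected tuples that were kept, and the original order of the $u_i$. At most $2r$ tuples are selected, so there are at most $2^{4r}\cdot2^{2r}\cdot r!$ possibilities. The fraction in question is therefore at least $\frac12\,704^{-r}\geq1000^{-r}$.
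\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
We apply Lemma \ref{lem:pack} with $r=k+1$. This is allowed because $(k+1)(n+1)=D+1\leq2^n$. Sort the sequences into classes according to their first block $B_0=(b_0,\ldots,b_n)$ and the set $S$ of their other $D-n$ entries. Each class has $(D-n)!$ members. Hence there are a good simplex $B_0$ and a disjoint set $S$ which has at least
\[
1000^{-(k+1)}\,(D-n)!\,/\,((n+1)!)^k
\]
ordered partitions into vertex sets $B_1,\ldots,B_k$ of good simplices. Consider the following $D$ linear equations in $p$:
\begin{equation}\label{eq:system}
p(v)=0\quad\text{for }v\in S,\qquad\quad p(b_j)=p(b_0)\quad\text{for }j=1,\ldots,n.
\end{equation}

Fix one of the partitions, and for each $i$ let $\theta_i$ be a point satisfying \eqref{eq:tau} for $B_i$. Then $p$ vanishes on $S$ and at no other vertex. The last $n$ equations prescribe non-zero values for the monomials $\beta^{b_j-b_0}$. They have a solution $\beta$, since $B_0$ is affinely independent.

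This solution of \eqref{eq:system} is non-degenerate. Indeed, for $v\in B_i$, only the $i$th factor of $p(v)$ vanishes, so $dp(v)$ is a non-zero multiple of $d\log\theta_i^\bv$. In logarithmic coordinates the Jacobian matrix is therefore block triangular. Up to scaling rows, its diagonal blocks are the invertible matrices $(\bv)_{v\in B_i}$ and $(b_j-b_0)_{j}$.

Non-degenerate solutions with $p\neq0$ survive a small general perturbation of the equations, so their number is at most $d^k_n$. Our solutions are distinct, because $\theta_i$ determines $B_i$. We conclude that
\[
d^k_n\ \geq\ (D-n)!\,\Bigl(\frac{\Delta_n}{(n+1)!}\Bigr)^k\,e^{-O(k\sqrt{n\log n})} .
\]
For large $n$ we have $D!/(D-n)!\leq2^{n^2}\leq e^k$ and $(n/k)^{1/3}\leq1/n$. The theorem now follows from Proposition \ref{prop:volume}.
\end{proof}

\section{The Fibers of the Parameterization}

To pass from $d^k_n$ to $\deg V^k_n$, we need the size of a general fiber of \eqref{eq:p}. The point $p\in\PP^{2^n-1}$ is unchanged if we permute the $\theta_i$, or if we replace $(\beta,\theta_i)$ by $(\beta\omega_i,\theta_i^{-1})$. Oneto and Vannieuwenhoven \cite{OV} used a Kruskal criterion to prove generic identifiability for models with few hidden nodes. We need all $k$ up to the hypersurface case, so we include a proof. Its method follows the study of Gauss maps and their monodromy on abelian varieties by Weissauer \cite{We} and Kr\"amer \cite{Kr}.

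\begin{proposition}\label{prop:fiber}
If $n\geq7$ and $D<2^n-1$, then a general fiber of \eqref{eq:p} consists of $2^kk!$ equivalent points.
\end{proposition}

We keep these hypotheses until the proposition is proved. Let $A\subset\C^{2^n}$ be the space of affine functions on the cube. Let $G$ be the quotient of $(\C^*)^{2^n}$ by the subtorus $\{(\theta^\bv)_v:\theta\in T\}$. Its Lie algebra is $\C^{2^n}/A$, with dual space $A^\perp$. On the open subset of $T$ where no factor $1+\theta^\bv$ vanishes, let $x(\theta)\in G$ be the class of $(1+\theta^\bv)_v$, and put
\[
\mcT(\theta_1,\ldots,\theta_r)\ =\ A+\sum_{i=1}^rA\cdot\frac1{1+\theta_i^\bv}\ =\ A+\sum_{i=1}^rA\cdot\frac{\omega_i^v}{1+\gamma_i\omega_i^v}.
\]
Neither $x(\theta_i)$ nor $\mcT$ changes when $\theta_i$ is inverted. The quotient $\mcT/A$ is the image of the logarithmic differential of $x(\theta_1)\cdots x(\theta_r)$.

Suppose that $(r+1)(n+1)\leq2^n$. By the dimension theorem of \cite{MM}, the space $\mcT$ has dimension $(r+1)(n+1)$ on a dense open set $U_r\subset T^r$. Therefore
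\[
I_r\ =\ \{(a,\theta)\in A^\perp\times U_r\,:\,a\perp\mcT(\theta)\}
\]
is a vector bundle over $U_r$. It is irreducible, and $\dim I_r=\dim A^\perp$.

\begin{lemma}\label{lem:dominant}
The projection $I_k\to A^\perp$ is dominant.
\end{lemma}

\begin{proof}
Suppose that the closure $Y$ of the image has codimension $c>0$. Put $y=x(\theta_1)\cdots x(\theta_k)$. The form $\langle a,d\log y\rangle$ vanishes on $I_k$, and hence so does its exterior derivative. Let $F$ be the fiber over a general point $a\in Y$. It follows that $d\log y$ maps the tangent spaces of $F$ into the annihilator $S_a\subset\C^{2^n}/A$ of the tangent space of $Y$ at $a$. Both $F$ and $S_a$ have dimension $c$, and $y$ is an immersion on $U_k$. So $d\log y$ maps these tangent spaces onto $S_a$, and $y(F)$ contains an open piece of a translate of $\exp(S_a)$.

The Zariski closure of $\exp(S_a)$ is therefore a subtorus of dimension $c$. This means that $S_a$ is a rational subspace. It varies continuously with $a$, so it is constant. We obtain a function $z\notin A$ that lies in $\mcT(\theta)$ for all $\theta\in U_k$.

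The space $A\cdot\omega^v$ is the affine tangent space to the Segre variety $(\PP^1)^n$ at the point $(\omega^v)_v$. For $n\geq5$, all secant varieties of $(\PP^1)^n$ have the expected dimension \cite{CGG}. By Terracini's lemma, the space
\[
\mcT_0(\omega_0,\ldots,\omega_k)\ =\ \sum_{i=0}^kA\cdot\omega_i^v
\]
has dimension $(k+1)(n+1)$ for general $\omega_i$. By rescaling, this also holds when $\omega_0=\mathbf1$. As in \cite{MM}, we let all $\gamma_i$ tend to zero. This shows that $z\in\mcT_0(\mathbf1,\omega_1,\ldots,\omega_k)$ for general $\omega_1,\ldots,\omega_k$.

Consider the space of all functions with this last property, and view them as multilinear polynomials in $v$. Permutations of the variables and invertible substitutions $v_j\mapsto s_jv_j+t_j$ preserve the Segre variety and fix the constant polynomial $1$. So they preserve our space. It is therefore spanned by monomials and closed under taking their divisors. Since it contains $z\notin A$, it contains all $v_jv_l$.

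By rescaling and symmetry, $\mcT_0(\omega_0,\ldots,\omega_k)$ contains $v_jv_l\,\omega_i^v$ for all $i,j,l$. Thus it contains the partial derivatives of its own spanning vectors, so it does not depend on the general points $\omega_i$. It then contains $(\omega^v)_v$ for general $\omega$, and these vectors span $\C^{2^n}$. This contradicts $(k+1)(n+1)<2^n$.
\end{proof}

We now allow coordinates in extension fields of $\C$. A point of an irreducible variety is \emph{generic} if its transcendence degree over $\C$ equals the dimension of the variety. Fix a generic point $a$ of $A^\perp$, and let $\Omega$ be an algebraic closure of $\C(a)$. Let $\mcC$ be the set of generic points $\theta\in T(\Omega)$ with $a\perp\mcT(\theta)$. It is closed under inversion, and it is finite because $\dim I_1=\dim A^\perp$.

\begin{lemma}\label{lem:pairs}
If $\theta,\theta'\in\mcC$ and $\theta'\neq\theta^{\pm1}$, then $(a,\theta,\theta')$ is a generic point of $I_2$.
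\end{lemma}

\begin{proof}
Let $t$ be the transcendence degree of $(\theta,\theta')$, and let $\dim\mcT(\theta,\theta')=3(n+1)-\delta$. The point $a$ has transcendence degree $2^n-n-1$ and is orthogonal to $\mcT(\theta,\theta')$. This implies
\begin{equation}\label{eq:trdeg}
t\ \geq\ 2n+2-\delta .
\end{equation}
It suffices to prove that $\delta=0$.

Write $\theta=(\gamma,\omega)$ and $\theta'=(\gamma',\omega')$. No coordinate of $\omega$ or $\omega'$ equals $\pm1$. After inverting $\theta'$ if necessary, we may therefore assume that $\omega_j\omega_j'\neq1$ for at least $n/2$ indices $j$. The number $\delta$ is the dimension of the space of triples of affine functions with $\ell_0+\ell_1/(1+\theta^\bv)+\ell_2/(1+\theta'^\bv)=0$. Clearing denominators gives
\[
(\ell_0+\ell_1+\ell_2)+(\ell_0+\ell_2)\,\theta^\bv+(\ell_0+\ell_1)\,\theta'^\bv+\ell_0\,(\theta\theta')^\bv\ =\ 0 .
\]

Each of the four terms has the form $\ell(v)\alpha^v$ with $\ell$ affine. Consider the operator $f\mapsto f|_{v_j=1}-sf|_{v_j=0}$. Two such operators, with different $j$ and with $s=\alpha_j$, annihilate $\ell(v)\alpha^v$. An operator with $s\neq\alpha_j$ multiplies the remaining linear coefficients of $\ell$ by $\alpha_j-s\neq0$, and it does the same to $\ell$ itself when $\ell$ is constant. Using six different indices, we can annihilate the last three terms by operators with $s\neq1$. As $n\geq7$, these indices can be chosen to avoid any given index. Hence $\ell_0+\ell_1+\ell_2$ is constant, and then it is zero. Isolating the last term in the same way gives $\ell_0=0$.

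So $\delta$ is the dimension of the space of affine functions $\ell_1$ that vanish on the set $J=\{v:\theta^\bv\neq\theta'^\bv\}$. Since $\theta\neq\theta'$, the set $J$ meets every edge of the cube in some direction, so it contains at least half of the vertices. Any $2^{n-1}$ vertices span an affine space of dimension at least $n-1$. Thus $\delta\leq1$.

If $\delta=1$, then $J$ lies in a hyperplane, so its complement also contains half of the vertices. Then $\theta/\theta'$ satisfies $n$ independent monomial equations, and $t\leq n+2$. This contradicts \eqref{eq:trdeg}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fiber}]
Let $(\beta,\theta_1,\ldots,\theta_k)$ and $(\beta',\theta_1',\ldots,\theta_k')$ lie over the same generic point $p$ of $V^k_n$. Both are generic, since $\dim V^k_n=D$. They have the same space $\mcT$, namely the affine tangent space to $V^k_n$ at $p$, divided coordinatewise by $p$. Choose $a$ generically in $\mcT^\perp$. By Lemma \ref{lem:dominant}, it is a generic point of $A^\perp$. Since $\dim I_k=\dim A^\perp$, all $\theta_i$ and $\theta_i'$ are algebraic over $\C(a)$, so they belong to $\mcC$.

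Let $\bar\mcC$ be the quotient of $\mcC$ by inversion. The map $x$ induces a linear map
\[
\Q[\bar\mcC]\ \longrightarrow\ G(\Omega)\otimes_\Z\Q
\]
that commutes with the Galois group of $\Omega/\C(a)$. Its kernel contains $\sum_i[\theta_i]-\sum_i[\theta_i']$. Suppose that this element is non-zero.

Any two generic points of $I_2$ over $a$ are Galois conjugate. By Lemma \ref{lem:pairs}, the Galois group therefore acts $2$-transitively on $\bar\mcC$. Hence the vectors with coordinate sum zero form an irreducible representation, and they all lie in the kernel. Then $x(\theta)/x(\theta')$ has finite order for a generic point $(\theta,\theta')$ of $T^2$. This is impossible, because $x$ is not constant.

So the $\theta_i'$ agree with the $\theta_i$ up to order and inversion. These $2^kk!$ choices are distinct, and each of them determines $\beta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
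The upper bound was shown in Section~2. The lower bound is Theorem \ref{thm:few} for $k\leq e^{(\log n)^3}$, and Theorem \ref{thm:many} for larger $k$. The last assertion follows from Proposition \ref{prop:fiber}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
We have $D=m'(m+1)+m$. Theorem \ref{thm:main} and Proposition \ref{prop:volume} give
\[
(d^k_n)^{1/D}\ =\ (1+o(1))\,\frac De\,\Bigl(\frac{\Delta_m}{(m+1)!}\Bigr)^{\frac{1-m/D}{m+1}}\exp\Bigl(O\bigl((m/m')^{1/3}\bigr)\Bigr).
\]
Here $m/D\leq1/m$. By \eqref{eq:Delta}, the right side is of order $D/\sqrt m$. It is asymptotic to $D/(2\sqrt{em})$ when $m$ and $m'/m$ tend to infinity. Moreover $(2^kk!)^{1/D}=(1+o(1))k^{1/n}$, and $1\leq k^{1/n}\leq2$. This proves (a).

In (b), the number $k$ is an integer by Fermat's little theorem, and $D=2^n-2$. In (c) we have $D=2^n-1$, so $V^k_n=\PP^{2^n-1}$ and $d^k_n$ is the size of a general fiber. In both cases the number we want is $d^k_n/(2^kk!)$, with $m=n$ and $k^{1/n}\to2$.
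\end{proof}

Our estimates also determine the growth of the degree for each fixed number of hidden nodes.

\begin{example}
For fixed $k$, Theorem \ref{thm:main} and Proposition \ref{prop:volume} give
\[
\deg V^k_n\ =\ (nk+n)!\,\Bigl(\frac{\Delta_k}{(k+1)!}\Bigr)^n\,e^{o(n)} .
\]
Since $\Delta_1=1/2$, the secant variety $V^1_n$ has degree $(n!)^2e^{o(n)}$. This matches the leading term $(n!)^2/2$ of the double point formula. Since $\Delta_2=3/8$, the binary factor analysis model with two hidden nodes has degree $(3n)!\,16^{-n}e^{o(n)}$. \qed
\end{example}

We end with a question that our methods do not answer.

\begin{question}
Does the ratio $d^k_n/\Vol(P^k_n)$ itself tend to $1$ when $k$ is fixed and $n\to\infty$? If so, how fast may $k$ grow with $n$?
\end{question}

\end{document}
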